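# Dominance Move under a Change of Units: How Often the Comparison of Two Solution Sets Can Reverse

Claude

*Autonomous unpublished manuscript*

**Abstract:** The dominance move (DoM) of Li and Yao compares two solution sets without a reference point. However, it adds up distances along different objectives and so depends on their units. We ask how often the preference between two sets with $N$ points in total can reverse as one objective is multiplied by a growing factor $\lambda$. For two objectives the worst case is $\Theta(N)$, and DoM can be calculated for all $\lambda$ at once in $O(N\log N)$ operations. For three objectives the worst case lies between $2^{\Omega(\sqrt N)}$ and $2^{O(\sqrt N\log N)}$. For four or more it lies between $2^{\Omega(N/\log N)}$ and $2^{O(N)}$. The exponential lower bounds hold already for $1\le\lambda\le2$, where such frequent reversals necessarily have very small margins. In contrast, a hypervolume comparison reverses at most $N$ times as one coordinate of the reference point grows. Finally, for integer inputs with three or more objectives, deciding whether one set is preferred for every $\lambda\in[1,2]$ is $\Pi_2^p$-complete.

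**Keywords:** multiple criteria, quality measure, normalization, parametric complexity

## 1 Introduction

A multiobjective optimizer returns a set of solutions, and the sets returned by two optimizers are usually incomparable under Pareto dominance. A quality measure then decides between them. Many measures involve a choice by the user, and that choice can affect the decision. The standard example is the reference point of the hypervolume.

Li and Yao [1] illustrated this difficulty with two sets whose hypervolume ranking reverses when the reference point moves. They proposed the dominance move (DoM), the least total Manhattan distance that one set must travel to weakly dominate the other, as a measure that needs no parameters. They also gave an $O(N\log N)$ algorithm for two objectives. Lopes et al. [3, 4, 5] calculated DoM for more objectives by mixed-integer programming, and [4] counts among its advantages that the objectives need no normalization.

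Nevertheless, the relative units of the objectives act as a parameter of DoM. One reversal is easy to produce. If $P=\{(0,1)\}$ and $Q=\{(1,0)\}$, and the second objective is multiplied by $\lambda$, then DoM prefers $P$ for $\lambda<1$ and $Q$ for $\lambda>1$. Such a dependence would be manageable if one could always list the ranges of $\lambda$ in which each set wins. This raises the question of how far the results of [1] extend from one choice of units to all choices.

In this paper, we show that they extend at no asymptotic cost for two objectives, and that for three objectives the list can already be exponentially long in $\sqrt N$. Let $R_m(N)$ be the largest number of reversals for two sets with at most $N$ points in total and $m$ objectives, when one objective is rescaled. We prove the following.

| Objectives | Lower bound on $R_m(N)$ | Upper bound on $R_m(N)$ | Is $P$ preferred for all $\lambda\in[1,2]$? |
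|---|---|---|---|
| $m=2$ | $\lfloor N/3\rfloor-1$ | $3N$ | $O(N\log N)$ operations |
| $m=3$ | $2^{\Omega(\sqrt N)}$ | $2^{O(\sqrt N\log N)}$ | $\Pi_2^p$-complete (integer inputs) |
| $m\ge4$ | $2^{\Omega(N/\log N)}$ | $2^{O(N)}$ | $\Pi_2^p$-complete (integer inputs) |

The last two rows are tight up to a logarithmic factor in the exponent. Their lower bounds follow from a stronger statement: the winners at $2^k$ equally spaced values of $\lambda$ can be prescribed by any Boolean circuit, using a number of points polynomial in the size of the circuit.

Section 2 gives notation and related work. Section 3 presents basic properties of the scaled measure. Section 4 treats two objectives, and Section 5 treats three or more. Section 6 discusses other measures, normalization and margins, and Section 7 concludes.

## 2 Preliminaries and Related Work

### 2.1 Terminology

All objectives are minimized. A *solution set* is a finite nonempty subset of $\mathbb R^m$, and $p^j$ is the $j$th objective of a point $p$. We write $p\preceq q$, and say that $p$ *covers* $q$, if $p^j\le q^j$ for all $j$. For sets, $P\preceq Q$ means that every point of $Q$ is covered by a point of $P$.

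The *ideal point* $I_S$ of a set $S$ is its componentwise minimum, and $p\vee q$ is the componentwise maximum of $p$ and $q$. The unit vectors are $\mathbf e_1,\dots,\mathbf e_m$. Throughout, $N=|P|+|Q|$.

The dominance move $D(P,Q)$ is the minimum of $\sum_{p\in P}\|p-p'\|_1$ over all new positions with $\{p':p\in P\}\preceq Q$. We may always take $p'\preceq p$. Removing a point that is dominated within its own set does not change DoM [1, Proposition 1(d)]. Hence each set constructed below can be made nondominated.

### 2.2 Related Work

The work on DoM in [1, 3, 4, 5] concerns fixed units. The effect of the reference point on the hypervolume has been studied much more; see [6] for a recent account. We know of no earlier bounds on the number of reversals of DoM.

Our question belongs to parametric optimization. Carstensen [7] showed that the optimal values of parametric 0–1 and network problems can have superpolynomially many breakpoints. Gajjar and Radhakrishnan [8] carried the lower bound for parametric shortest paths over to planar graphs. They also describe Gusfield's method of counting pieces by divide and conquer, which we use. Eppstein [9] showed that a planar graph on $n$ vertices can have $\Omega(n\log n)$ parametric minimum spanning trees, so the linear bound of Section 4 needs more than planarity.

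Several of our ingredients are adapted from other work. Kortenkamp et al. [10] used the parabola $(X,X^2)$ to obtain 0/1-polytopes with large planar projections. The quadratic penalty for a logic gate is due to Rosenberg [11]. Our orientation constraints and crossing gadget follow ideas of Hearn and Demaine [12] and Lichtenstein [13]. Planar lattices were encoded by three-dimensional boxes in [14], and the use of two antidiagonals in four dimensions follows Chan and Grant [15]. The upper bound for three objectives is a variant of the Voronoi separator method of Marx and Pilipczuk [16].

We use three published results without proof.

- **Cycle separators** [17]. A plane triangulation on $v$ vertices with nonnegative vertex weights has a simple cycle of at most $\sqrt{8v}$ vertices with at most two thirds of the total weight strictly on each side.
- **Multiplication** [18]. Two $k$-bit integers can be multiplied by a Boolean circuit of size $O(k\log k)$. The circuit version is noted in the introduction of [18].
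- **Quantified satisfiability** [19]. Given a Boolean circuit $C$, deciding whether $\forall x\,\exists y\;C(x,y)=1$ is $\Pi_2^p$-complete.

## 3 The Scaled Measure

**Definition 1.** For $\lambda>0$, let $D_\lambda(P,Q)$ be the dominance move after the last objective has been multiplied by $\lambda$, and put
$$\Delta(\lambda)=D_\lambda(P,Q)-D_\lambda(Q,P).$$
The set $P$ is *preferred* at $\lambda$ if $\Delta(\lambda)<0$, and $Q$ is preferred if $\Delta(\lambda)>0$. The number of *reversals* is the largest $r$ for which $\Delta$ is nonzero with alternating signs at some $\lambda_0<\dots<\lambda_r$. It is zero if $\Delta$ vanishes identically.

The cost of making $p$ cover a point $z$, and the least such cost over $P$, are
$$d_\lambda(p,z)=\sum_{j<m}(p^j-z^j)^++\lambda(p^m-z^m)^+,\qquad c_\lambda(z)=\min_{p\in P}d_\lambda(p,z).$$
Let $\mathcal I$ be the set of ideal points of nonempty subsets of $Q$, and put $D_\lambda(P,\emptyset)=0$.

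**Proposition 1.** *The following facts hold.*

*(a) For $S\subseteq Q$, the value $D_\lambda(P,S)$ is the minimum of $\sum_{z\in Z}c_\lambda(z)$ over all $Z\subseteq\mathcal I$ with $Z\preceq S$. The minimum is attained by the ideal points of the groups of a partition of $S$.*

*(b) $D_\lambda(P,Q)$ is a minimum of finitely many functions $a+\lambda b$ with $a,b\ge0$. A sum or minimum of such minima has at most as many linear pieces as its operands have together.*

*(c) The number of reversals is at most the total number of pieces of $D_\lambda(P,Q)$ and $D_\lambda(Q,P)$.*

*(d) $D_\lambda(P,P\cup Q)=D_\lambda(P,Q)$ and $D_\lambda(P\cup Q,P)=0$.*

*(e) Let $\lambda$ range over a compact subinterval of $(0,\infty)$. Given finitely many pairs $(P_i,Q_i)$, translate the $i$th pair by $(iL,-iL,0,\dots,0)$ and let $P,Q$ be the two unions. For large $L$,*
$$D_\lambda(P,Q)=\sum_iD_\lambda(P_i,Q_i),\qquad D_\lambda(Q,P)=\sum_iD_\lambda(Q_i,P_i).$$

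*Proof.* (a) Given a move, group the points of $S$ by a moved point that covers them. The point serving a group $G$ pays at least $c_\lambda(I_G)$. Conversely, given $Z$, let a cheapest point of $P$ cover each $z\in Z$. A point chosen several times moves to the ideal point of its targets and itself, which costs at most the sum of the separate moves.

(b) The first claim follows from (a). The breakpoints of a sum are among those of its operands. Each operand is the minimum of the lines carrying its pieces, and a line contributes at most one piece to a minimum of lines.

(c) Between $\lambda_{i-1}$ and $\lambda_i$, some piece of $\Delta$ has a slope with the sign of $\Delta(\lambda_i)$. These signs alternate, so the $r$ pieces are distinct.

(d) Points only move to better positions, so they continue to cover $P$.

(e) Covering a point of another pair costs at least $\min(1,\lambda)(L-O(1))$. For large $L$ this exceeds both sums. ∎

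We call the pair in (e) the *sum* of the pairs $(P_i,Q_i)$. Our first bound holds uniformly in the number of objectives.

**Theorem 1.** $R_m(N)\le2^{O(N)}$ *for every $m$.*

*Proof.* Let $\beta(n)$ be the largest number of pieces of $D_\lambda(P,S)$ over $S\subseteq Q$ with $|S|\le n$. List the groups of an optimal partition of a nonempty $S$. Let $G$ be the first group at which the running total of their sizes exceeds $|S|/2$. The groups before $G$ contain at most $|S|/2$ points, and so do those after it. Hence
$$D_\lambda(P,S)=\min\big[D_\lambda(P,S_1)+c_\lambda(I_G)+D_\lambda(P,S_2)\big],$$
where the minimum is over partitions $S=S_1\cup G\cup S_2$ with $G\ne\emptyset$ and $|S_1|,|S_2|\le|S|/2$.

The function $c_\lambda(I_G)$ has at most $N$ pieces. Thus $\beta(n)\le3^n(N+2\beta(\lfloor n/2\rfloor))$ with $\beta(0)=1$, which gives $\beta(N)\le9^NN^{O(1)}$. Now apply Proposition 1(c). ∎

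## 4 Reversals in the Biobjective Case

In this section we calculate the whole function $\lambda\mapsto D_\lambda(P,Q)$ for $m=2$ in four steps. We count arithmetic operations and comparisons. The method rests on the identity
$$d_\lambda(a,q)=h_\lambda(a\vee q)-h_\lambda(q),\qquad\text{where } h_\lambda(z)=z^1+\lambda z^2. \tag{1}$$

*Step* 1. Sort both sets. Remove the points dominated within their own set and the points of $Q$ covered by $P$. If $Q$ becomes empty, then $D_\lambda(P,Q)=0$. Otherwise write its points as $q_k=(x_k,y_k)$, with $x_1<\dots<x_l$ and $y_1>\dots>y_l$.

*Step* 2. Let $Z$ be the set of nondominated points among all $p\vee q$ with $p\in P$ and $q\in Q$. These are the minimal corners of the intersection of the two dominated regions, so one merge of the sorted sets finds them. Their first coordinates are distinct and come from $P\cup Q$, so $|Z|\le N$.

Build a multigraph $G$ on $q_1,\dots,q_l$ and a root, with two kinds of labelled edges.

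- For $k<l$, a *link* joins $q_k$ and $q_{k+1}$ and has label $q_k\vee q_{k+1}=(x_{k+1},y_k)$.
- For $z\in Z$, a *spoke* with label $z$ joins the root to $q_{k(z)}$, where $k(z)=\max\{k:x_k\le z^1\}$.

The weight of an edge is the value of $h_\lambda$ at its label.

**Lemma 1.** *$D_\lambda(P,Q)$ equals the weight of a minimum spanning tree of $G$ minus $\sum_kh_\lambda(q_k)$.*

*Proof.* Let $G^+$ have the same links and, for every $p$ and $k$, a spoke to $q_k$ with label $p\vee q_k$. If $z=p\vee q_i\in Z$, then $k(z)\ge i$, so $q_{k(z)}\preceq z$. Minimality gives $z=p\vee q_{k(z)}$. Hence $G$ is a subgraph of $G^+$.

For an extra spoke to $q_k$ with label $z'$, choose $z\in Z$ with $z\preceq z'$. Both $q_k$ and $q_{k(z)}$ cover $z'$, and so do the labels of all links between them. The extra spoke is therefore a heaviest edge of a cycle whose other edges lie in $G$. So it suffices to prove the lemma for $G^+$.

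Root a spanning tree of $G^+$. The *parent* of $q_k$ is either a neighboring point of $Q$ or the point of $P$ that defines its spoke. By (1), the tree weight minus $\sum_kh_\lambda(q_k)$ equals
$$\sum_kd_\lambda(\text{parent of }q_k,\;q_k).$$
Call this the *cost* of the tree. Visit parents before children. A point that already covers the parent of $q_k$ can be made to cover $q_k$ for at most the corresponding term. Thus $D_\lambda(P,Q)$ is at most the cost of any tree.

Conversely, each point of an optimal move covers an interval of indices. We can therefore split $\{1,\dots,l\}$ into intervals served by different points of $P$. A point $p$ serving $[i,j]$ pays at least
$$(p^1-x_i)^++\lambda(p^2-y_j)^+. \tag{2}$$
Within $[i,j]$, consider the prefix $A=\{k:x_k\le p^1\}$ and the suffix $B=\{k:y_k\le p^2\}$. By Step 1, their union is $[i,j]$.

If some $k$ lies in both, take the spoke from $p$ to $q_k$ and all links of the interval. Their costs telescope to (2). Otherwise, attach $A$ to $p$ at its last index and $B$ at its first index, and take the links within each. When nonempty, these parts cost $p^1-x_i$ and $\lambda(p^2-y_j)$ respectively. Doing this for every interval gives a spanning tree of cost at most $D_\lambda(P,Q)$. ∎

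List the edges of $G$ in the following order: the spokes at $q_1$, the link $q_1q_2$, the spokes at $q_2$, and so on. Spokes at the same vertex are listed by increasing first coordinate. Ties in weight are broken by calling the earlier edge lighter, so the minimum spanning tree is unique.

**Lemma 2.** *Each spoke belongs to the minimum spanning tree on an interval of values of $\lambda$. Each link is absent from it on an interval. These intervals may be empty.*

*Proof.* Identify edges with their labels. If $f$ precedes $g$, then
$$f^1\le g^1\quad\text{or}\quad f^2\ge g^2. \tag{3}$$
The first inequality holds for two links, for two spokes, and for a link followed by a spoke. For a spoke at $q_k$ followed by a link $(x_{t+1},y_t)$, we have $f^2\ge y_k\ge y_t=g^2$.

By (3), the inequality $h_\lambda(f)\le h_\lambda(g)$ holds on an initial segment of $(0,\infty)$, possibly empty or all of it.

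Call an edge $e$ *left-blocked* if there is an earlier spoke $s$ such that $s$ and all links between $s$ and $e$ are lighter than $e$. Unions and intersections of initial segments are initial segments, so $e$ is left-blocked on an initial segment. Define *right-blocked* using later spokes. This condition holds on a final segment.

Every cycle of $G$ consists of two spokes and the links between them. An edge is absent from the tree exactly when it is the heaviest edge of some cycle. So a spoke is present exactly when it is blocked on neither side, and a link is absent exactly when it is blocked on both. Each condition defines an interval. ∎

*Step* 3. Find these intervals by scanning the list. For each spoke already scanned, take the largest weight among it and the links scanned after it. Let $\varphi(\lambda)$ be the minimum of these values, initially $+\infty$. The next edge $e$ is left-blocked exactly where $\varphi(\lambda)\le h_\lambda(e)$, and this is an initial segment.

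- If $e$ is a spoke, $\varphi$ becomes $\min(\varphi,h_\lambda(e))$. This replaces a final segment of $\varphi$ by one linear piece.
- If $e$ is a link, $\varphi$ becomes $\max(\varphi,h_\lambda(e))$. This replaces an initial segment by one linear piece.

Store the pieces of $\varphi$ in a double-ended queue, and locate the end of the segment by removing pieces from the side being replaced. Each edge inserts at most one piece, so the scan takes $O(N)$ operations. A mirror-image scan, with strict inequalities, finds where each edge is right-blocked.

*Step* 4. Sort the endpoints of the intervals. Sweep over $\lambda$ while maintaining the sum of the labels in the tree. By Lemma 1, this gives every piece of $D_\lambda(P,Q)$.

**Theorem 2.** *For $m=2$, the functions $D_\lambda(P,Q)$ and $D_\lambda(Q,P)$, and the ranges of $\lambda$ in which each set is preferred, can be calculated in $O(N\log N)$ operations. Moreover,*
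$$\lfloor N/3\rfloor-1\le R_2(N)\le3N.$$

*Proof.* Run Steps 1–4 in both directions and merge the results. By Lemma 2, each edge enters or leaves the tree at most twice in total, whereas each change of tree involves at least two edges. The number of changes is thus at most the number of edges, which is $l-1+|Z|$. So $D_\lambda(P,Q)$ has at most $|Q|+N$ pieces. Likewise $D_\lambda(Q,P)$ has at most $|P|+N$, and Proposition 1(c) gives the upper bound.

For the lower bound, fix $K>3$. For $1\le j\le\lfloor N/3\rfloor$ let
$$A_j=\{(K^j,0),(0,K^{-j})\},\qquad B_j=\{(0,0)\}.$$
Then $D_\lambda(B_j,A_j)=0$, and at $\lambda=K^{2i}$ we have $D_\lambda(A_j,B_j)=K^{i-|i-j|}$. Take the sum of the pairs $(A_j,B_j)$ for even $j$ and $(B_j,A_j)$ for odd $j$.

For $1\le i\le\lfloor N/3\rfloor$ and $\lambda=K^{2i}$, one of the two DoM values is at least $K^i$. The other is at most $2K^i(K^{-1}+K^{-3}+\cdots)\le3K^{i-1}$. The preferred set therefore alternates with the parity of $i$. ∎

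## 5 Reversals with Three or More Objectives

We first prove the upper bound for three objectives. We then realize minima of quadratic Boolean functions as dominance moves and deduce the lower bounds.

### 5.1 An Upper Bound for Three Objectives

**Theorem 3.** $R_3(N)\le2^{O(\sqrt N\log N)}$.

*Proof.* We use Proposition 1(a), noting that $|\mathcal I|\le N^3$. Decrease all coordinates of the points of $\mathcal I$ by a tiny amount. Then perturb $\mathcal I$ and $Q$ generically by a much smaller amount. This preserves the relation $z\preceq q$ between them. We keep the original costs $c_\lambda(z)$.

Let $\bar u$ be the projection of $u$ along $(1,1,1)$ onto the plane $u^1+u^2+u^3=0$. Fix a triangle containing all the projections, and put $\epsilon(z,q)=\max_j(z^j-q^j)$. By genericity, the projections and the three corners are distinct, with no three collinear. Also, for each $q$, the values $\epsilon(z,q)$ with $z\in\mathcal I$ are distinct.

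Let $S\subseteq Q$ have $n\ge1$ points. A *split* of $S$ consists of a set $Y\subseteq\mathcal I$ and a simple polygon whose vertices are projections or corners, subject to two conditions:

- $Y$ has at most $7\sqrt n$ members, and the polygon has at most $7\sqrt n$ vertices.
- The points of $S$ not covered by $Y$ project off the polygon, and the sets $S_1,S_2$ of those projecting inside and outside have at most $2n/3$ points each.

There are $N^{O(\sqrt n)}$ splits, and they do not depend on $\lambda$. We claim that
$$D_\lambda(P,S)=\min_{\text{splits}}\Big[\sum_{z\in Y}c_\lambda(z)+D_\lambda(P,S_1)+D_\lambda(P,S_2)\Big]. \tag{4}$$
Each split gives an upper bound, so we need only find one that gives equality.

Fix $\lambda$ and an optimal $Z\subseteq\mathcal I$. Assign each $q\in S$ to the $z\in Z$ that minimizes $\epsilon(z,q)$. This $z$ covers $q$. Discard unused members of $Z$, and draw the segment $\bar z\bar q$ for each assignment. This gives one star for each $z$.

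The stars are disjoint. Indeed, suppose $\bar z\bar q$ and $\bar z'\bar q'$ meet at $u$, with $z\ne z'$. The function $\epsilon$ is additive along segments and satisfies the triangle inequality, so
$$\epsilon(\bar z,\bar q)+\epsilon(\bar z',\bar q')=\epsilon(\bar z,u)+\epsilon(u,\bar q)+\epsilon(\bar z',u)+\epsilon(u,\bar q')\ge\epsilon(\bar z,\bar q')+\epsilon(\bar z',\bar q).$$
Undoing the projections adds the same number to the first and last expressions. This contradicts $\epsilon(z,q)<\epsilon(z',q)$ and $\epsilon(z',q')<\epsilon(z,q')$.

Extend the stars to a straight-line triangulation of the enclosing triangle, with at most $2n+3$ vertices. Give weight one to the projections of $S$ and zero to the other vertices. The cycle separator has at most $\sqrt{16n+24}\le7\sqrt n$ vertices.

Let $Y$ consist of the points $z$ whose stars meet this cycle. Each of these stars contains a different vertex of the cycle. Every other star lies wholly inside or wholly outside. We obtain a split in which the inner members of $Z\setminus Y$ cover $S_1$ and the outer ones cover $S_2$. This proves (4).

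With $\beta$ as in Theorem 1, equation (4) gives
$$\beta(n)\le N^{O(\sqrt n)}\big(7N\sqrt n+2\beta(\lfloor2n/3\rfloor)\big).$$
The exponents form a geometric series, so $\beta(N)\le N^{O(\sqrt N)}$. Now apply Proposition 1(c). ∎

### 5.2 Realizing Quadratic Functions

For the rest of Section 5, $1\le\lambda\le2$.

An *offer* $h$ consists of an integer point $a_h$, an objective $j(h)$ and an integer price $\gamma_h\ge0$. Its cost is $\lambda\gamma_h$ if $j(h)=m$, and $\gamma_h$ otherwise. It covers a point $b$ if $a_h\preceq b$.

**Lemma 3.** *Let a finite family of offers cover a finite set $B$ of integer points. Suppose that whenever $a_h\preceq b\in B$, the two points agree in objective $j(h)$. Put $T=1+2\sum_h\gamma_h$ and*
$$P=\{Ta_h+\gamma_h\mathbf e_{j(h)}\}_h,\qquad Q=\{Tb:b\in B\}.$$
*Then $D_\lambda(P,Q)$ is the least total cost of a subfamily that covers $B$.*

*Proof.* Moving the point of $h$ to $Ta_h$ costs exactly the cost of $h$. This gives one inequality and shows that $D_\lambda(P,Q)<T$.

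In an optimal move, therefore, no coordinate changes by $T$ or more. So the point of $h$ can come to cover $Tb$ only if $a_h\preceq b$. In that case it must move by at least $\gamma_h$ in objective $j(h)$. ∎

**Theorem 4.** *Let $f_\lambda=g+\lambda g'$, where $g,g'$ are multilinear polynomials of degree at most two in $k$ Boolean variables, with integer coefficients and $s$ monomials in total. Let $\|f\|\ge1$ be the sum of the absolute values of the coefficients. In polynomial time one can construct integer solution sets $P,Q$ and integers $\alpha,\alpha'$ such that*
$$D_\lambda(P,Q)=\alpha+\lambda\alpha'+\min_{x\in\{0,1\}^k}f_\lambda(x)\qquad(1\le\lambda\le2).$$
*This is possible with $N=O(k+s)$ for $m=4$, and with $N=O(k^2)$ for $m=3$. In both cases $|\alpha|,|\alpha'|=O(N\|f\|)$.*

*Proof.* For a conjunction $C$ of literals, let $\langle C\rangle$ be $1$ if $C$ is false and $0$ otherwise. We have
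$$x=\langle\neg x\rangle,\quad -x=\langle x\rangle-1,\quad -xy=\langle x\wedge y\rangle-1,\quad xy=\langle x\wedge\neg y\rangle+\langle\neg x\rangle-1.$$
So, up to an affine function of $\lambda$, the function $f_\lambda$ is the total penalty of at most $2s$ *terms*. A term is a conjunction of one or two literals with an integer weight $\gamma\ge0$. When false, a *plain* term costs $\gamma$ and a *scaled* term costs $\lambda\gamma$. Let $\Gamma\le2\|f\|$ be the total weight, and put $W=2\Gamma+1$.

**Four objectives.** Number the two literals of the $i$th variable $2i-1$ and $2i$, and number the terms from $1$. Let $L$ exceed all these numbers. Use the following offers.

- Literal $r$ has the point $(r,-r,-L,-L)$ and price $W$. Its objective is $1$ if $r$ is even and $2$ if $r$ is odd.
- Term $t$ has the point $(-L,-L,t,-t)$, and its price is its weight. Its objective is $3$ if it is plain and $4$ if it is scaled.

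For each variable $i$, put $(2i,1-2i,-L,-L)$ into $B$. This point is covered by exactly the two literals of that variable. For each occurrence of literal $r$ in term $t$, put $(r,-r,t,-t)$ into $B$. This point is covered by exactly that literal and that term. The agreement required by Lemma 3 holds in every case.

Choosing one literal per variable and all the terms costs at most $kW+2\Gamma<(k+1)W$. So an optimal cover contains exactly one literal per variable, which we regard as true. The terms that it must then contain are precisely the false ones. Lemma 3 finishes this case.

**Three objectives.** We pass through an orientation problem. In a *constraint graph*, each vertex has a family of *clauses*, which are nonempty sets of incident edges. An orientation is *feasible* if every clause at a vertex contains an edge directed into that vertex. Some directions of some edges carry a charge, and we minimize the total charge. We use three kinds of vertices.

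- A *free vertex* has no clauses.
- An *OR vertex* has one clause, consisting of all its edges.
- A *fork* has a distinguished edge $e$, its *stem*, and a clause $\{e,e'\}$ for each other incident edge $e'$. It therefore needs either its stem or all its other edges to point inward.

*Step* 1: *encoding the terms.* Represent each variable by an edge whose two ends are the roots of two trees of forks, one tree for each literal. The stem of each fork is its edge leading toward the variable edge, or that edge itself. A literal is true when the variable edge points to its root. In the tree of a false literal, every edge is forced to point toward the root. In the tree of a true literal, all edges may point away from the root.

Represent each term by a fork whose non-stem edges are terminal edges of the trees of its literals. Its stem leads to a free vertex, and the penalty of the term is charged if the stem points into the fork. This direction is forced for a false term and can be avoided for all true terms simultaneously. Hence the least charge equals the least total penalty.

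Merge equal terms and add all missing terms with weight zero. Draw the graph in the cells $(i,j)$, $i\le j$, of a $k\times k$ array. Cell $(i,i)$ holds the $i$th variable edge, its two roots and its one-literal terms. From each root, one path runs along row $i$ and another along column $i$, ending at free vertices on the boundary. The terms on variables $i<j$ lie in cell $(i,j)$ and are attached to forks on the four paths through that cell.

All degrees are at most three. There are only two kinds of cell, diagonal and off-diagonal, each with a fixed drawing. We keep the charged stems free of crossings.

*Step* 2: *removing crossings.* Subdividing an edge by OR vertices does not change the optimum, and its charge may be placed on any edge of the resulting path. Indeed, directing the whole path one way is feasible at its inner vertices. Conversely, if an end edge points into its endpoint, the whole path is forced to point that way. If neither end edge does, the original edge can be given an uncharged direction.

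A crossing is thus equivalent to a vertex with edges $a,b,c,d$ in cyclic order and clauses $\{a,c\}$ and $\{b,d\}$. These clauses say that two cyclically consecutive edges point inward.

Replace this vertex by a cycle of eight forks, alternately called *ports* and *corners*. The stems of the ports are $a,b,c,d$. Inside the cycle put two adjacent OR vertices, each joined to two consecutive corners by the stems of those corners. This gadget is plane and has degree three.

In a feasible orientation, one of the two OR vertices does not receive the edge between them, so it receives the stem of a corner. That corner must receive both its cycle edges. Its two neighboring ports must then receive their stems.

Conversely, suppose two consecutive ports receive their stems. Direct the edges from them to the corner between them, from that corner to its OR vertex, and from there to the other OR vertex. Let the other three corners receive their stems and send out both their cycle edges. This orientation is feasible. So the gadget imposes exactly the two clauses.

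*Step* 3: *drawing in a honeycomb.* Each cell now holds one of two fixed plane graphs of maximum degree three. Such a graph can be drawn as a subdivision in a sufficiently fine honeycomb lattice, with its connections to neighboring cells at prescribed, well-separated places. We also let the path of every charged stem use all three edge directions.

Take the cells to be congruent rhombi spanned by periods of the honeycomb. Since there are only two drawings, one fineness serves for all $k$. We obtain an equivalent constraint graph that is a subgraph of the honeycomb and has $O(k^2)$ vertices.

*Step* 4: *lifting to three dimensions.* Let $\Lambda=\{u\in\mathbb Z^3:u^1+u^2+u^3=0\}$, and put
$$\delta_1=\mathbf e_2-\mathbf e_3,\qquad\delta_2=\mathbf e_3-\mathbf e_1,\qquad\delta_3=\mathbf e_1-\mathbf e_2.$$
Place the honeycomb with its vertices in $4\Lambda$, so that the edge vectors at each vertex are either $4\delta_1,4\delta_2,4\delta_3$ or their three negatives. An edge parallel to $\delta_j$ has *color* $j$. Put every scaled charge on an edge of color $3$ and every plain charge on an edge of color $1$.

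Consider a vertex $v$ and an incident edge $e$ of color $j$. The edge leads to $v+4(\mathbf e_i-\mathbf e_l)$, where $\{i,j,l\}=\{1,2,3\}$. Create an offer $h=(v,e)$, meaning that $e$ points into $v$, with
$$a_h=v-\mathbf e_i-2\mathbf e_l,\qquad j(h)=j.$$
Its price is $W$ plus the weight of any charge for this direction.

Let $B$ contain the midpoint of every edge. For each clause at $v$ whose edges have the set of colors $J$, let $B$ also contain the point $v-\sum_{t\notin J}\mathbf e_t$.

We claim that $h$ covers exactly the midpoint of $e$ and the points of the clauses at $v$ that contain $e$. Call the honeycomb vertices and edge midpoints *anchors*. They all lie in $2\Lambda$. If $a_h\preceq v+2u$ with $u\in\Lambda$, then $u^i\ge0$, $u^j\ge0$ and $u^l\ge-1$. Hence
$$u\in\{0,\ \mathbf e_i-\mathbf e_l,\ \mathbf e_j-\mathbf e_l\}.$$
The first two choices give $v$ and the midpoint of $e$. The third gives a point outside $4\Lambda$, which could only be the midpoint of an edge from $v$ to $v+4(\mathbf e_j-\mathbf e_l)$. There is no such edge, because the three edge vectors at $v$ have their negative entries in different coordinates.

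So $h$ covers just two anchors. The point of a clause covers its own vertex, so $h$ can cover it only if that vertex is $v$. For a clause at $v$, the inequalities in objectives $i$ and $l$ always hold, and the one in objective $j$ holds exactly when $j\in J$. This proves the claim. Every point of $B$ covered by $h$ has $j$th coordinate $v^j=a_h^j$, so Lemma 3 applies.

A cover must contain at least one of the two offers of each edge. If there are $E_j$ edges of color $j$, this costs at least $W(E_1+E_2+\lambda E_3)$. A feasible orientation gives a cover costing at most $2\Gamma<W$ more, whereas any additional offer costs at least $W$. Optimal covers therefore contain exactly one offer per edge, and they are the feasible orientations of least charge.

In both constructions, the additive affine function has coefficients $O(NW+\|f\|)=O(N\|f\|)$. ∎

Inserting constant objectives before the last one extends both constructions to larger $m$.

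### 5.3 Prescribing the Comparison

Read $x\in\{0,1\}^k$ as the integer $X=\sum_{i=0}^{k-1}2^ix_i$, and put $\lambda_X=1+X/2^k$.

**Theorem 5.** *Let $C(x,y)$ be a circuit of two-input NAND gates, with $x\in\{0,1\}^k$ and with $s$ inputs and gates in total. There are integer solution sets $P,Q$ with the following properties.*

*(a) $\Delta(\lambda_X)=-1$ if $C(x,y)=1$ for some $y$, and $\Delta(\lambda_X)\ge1$ otherwise.*

*(b) If every $x$ has such a $y$, then $\Delta(\lambda)=-1$ throughout $[1,2]$.*

*For $m\ge3$, such sets can be constructed in polynomial time with $N=O(s^2)$. For $m\ge4$, they exist with $N=O(s+k\log k)$.*

*Proof.* Introduce a variable for each gate. For a gate with inputs $a,b$ and output $1-z$, the integer
$$ab-2az-2bz+3z$$
is nonnegative and vanishes exactly when $z=ab$. Let $\pi$ be the sum of these expressions, plus one minus the output of $C$. For fixed $x$, the minimum of $\pi$ is zero if $C(x,y)=1$ for some $y$, and at least one otherwise.

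With $u=2^k(\lambda-1)$, define
$$G_\lambda=4X^2-8uX=4(X-u)^2-4u^2,\qquad f_\lambda=G_\lambda+2\pi,\qquad\tilde f_\lambda=G_\lambda+1.$$
Suppose $u$ is an integer in $[0,2^k)$. Then $G_\lambda$ equals $-4u^2$ at $X=u$ and is at least $4$ larger elsewhere. Hence $\min f_\lambda-\min\tilde f_\lambda$ has the values required in (a). Under the hypothesis of (b), $\min f_\lambda=\min G_\lambda$ for every $\lambda$, so the difference is always $-1$.

It remains to make $\Delta$ equal to this difference. Apply Theorem 4 to $f_\lambda$ and $\tilde f_\lambda$. This gives pairs $(P_i,Q_i)$ with offsets $\alpha_i+\lambda\alpha_i'$, for $i=1,2$. Let $A$ be the largest of these four coefficients, and put $w_i=(A-\alpha_i,0,\dots,0,A-\alpha_i')$. Let $(P,Q)$ be the sum of the four pairs
$$(P_1,\,P_1\cup Q_1),\qquad(P_2\cup Q_2,\,P_2),\qquad(\{w_1\},\{0\}),\qquad(\{0\},\{w_2\}).$$
An integer translation of polynomial bit length suffices. By Proposition 1(d) and (e),
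$$D_\lambda(P,Q)=A(1+\lambda)+\min f_\lambda,\qquad D_\lambda(Q,P)=A(1+\lambda)+\min\tilde f_\lambda. \tag{5}$$
There are at most $s$ variables, so the three-objective construction uses $O(s^2)$ points.

For $m\ge4$ we avoid the $\Theta(k^2)$ monomials of $X^2$. Take a NAND circuit of size $O(k\log k)$ whose outputs $o_i$ are the bits of $X^2$. Give its gates new variables, and let $\pi'$ be the sum of their gate expressions. In $G_\lambda=4X^2-8uX$, replace $X^2$ by
$$\sum_i2^io_i+4^k\pi'.$$
This equals $X^2$ when all the new gates are correct, and is at least $4^k>X^2$ otherwise. Both minima are therefore unchanged. There are now $O(s+k\log k)$ variables and monomials, and Theorem 4 gives the stated size. ∎

**Corollary 1.** *There are pairs with at least $2^k-1$ reversals in $[1,2]$, having $O(k^2)$ points for $m=3$ and $O(k\log k)$ points for $m\ge4$. Hence $R_3(N)\ge2^{\Omega(\sqrt N)}$, and $R_m(N)\ge2^{\Omega(N/\log N)}$ for $m\ge4$.*

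*Proof.* Take $C(x)=x_0$. The set preferred at $\lambda_X$ alternates with the parity of $X$. ∎

**Corollary 2.** *For each fixed $m\ge3$, it is $\Pi_2^p$-complete to decide, given integer solution sets written in binary, whether $P$ is preferred to $Q$ for all $\lambda\in[1,2]$.*

*Proof.* By Theorem 5, the constructed set $P$ is always preferred exactly when $\forall x\,\exists y\;C(x,y)=1$. This proves hardness.

For membership, the maximum of $\Delta$ on $[1,2]$ is attained at an endpoint or a breakpoint. A breakpoint is a crossing of two lines with integer coefficients of polynomial length, so it is a rational of polynomial length. A move can be described by assigning each point to be covered to a point of the other set. The property then says that for every such rational $\lambda\in[1,2]$ and every move of $Q$ covering $P$, there is a cheaper move of $P$ covering $Q$. ∎

## 6 Comparisons and Examples

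### 6.1 Comparison with Other Quality Measures

Let the last coordinate of the hypervolume reference point vary. The hypervolume is the integral of the volumes of slices of the dominated region, and these slices change only at the $N$ coordinates of the points. The difference of two hypervolumes therefore has at most $N+1$ linear pieces, the first of which is zero. So it reverses at most $N$ times, for any $m$.

For the additive $\epsilon$ indicator [2] with the last objective scaled, each piece is a constant $\max_{j<m}(p^j-q^j)$ or a line $\lambda(p^m-q^m)$. These $O(N^2)$ functions have $O(N^4)$ crossings, so the number of reversals is polynomial.

Thus, of the three measures compared in [1], only DoM can reverse superpolynomially often under these one-parameter changes.

### 6.2 Normalization by the Observed Ranges

A common practice is to divide each objective by its range over $P\cup Q$. This does not remove the phenomenon. Take the three-objective sets of Corollary 1, translated so that the largest third coordinate is zero. For large $L$, add to both sets the points
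$$(-L,L,0),\qquad(L,-L,0),\qquad(L,L,-2L/\lambda).$$
The new points are already covered, and moving one of them to cover an old point costs at least $L-O(1)$. So they do not affect the optimal moves. The ranges are now $2L$, $2L$ and $2L/\lambda$, and the normalized measure is $D_\lambda/(2L)$. Hence sliding a single point that belongs to both sets reverses the normalized comparison $2^{\Omega(\sqrt N)}$ times.

### 6.3 The Margins of the Reversals

Say that a preference has *margin* $\eta$ if the larger DoM value is at least $1+\eta$ times the smaller. The biobjective example of Theorem 2 has arbitrarily large margins, because $K$ is arbitrary and $\lambda$ ranges widely. In a fixed range of $\lambda$, many reversals require small margins.

**Proposition 2.** *Let $0<\eta\le1$. For any $m$, if the preference alternates with margin $\eta$ at $1\le\lambda_0<\dots<\lambda_r\le2$, then $r\le\sqrt{2/\eta}$.*

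*Proof.* Rescale so that the larger DoM value at $\lambda=1$ is $1$. Both values are nondecreasing in $\lambda$, so $|\Delta(\lambda_i)|\ge\eta/(1+\eta)\ge\eta/2$.

By Proposition 1(b), their slopes on $[1,2]$ are nonincreasing and lie in $[0,1]$. The slope of $\Delta$ thus has absolute value at most $1$ and total variation at most $2$. Put $t_i=\lambda_i-\lambda_{i-1}$. The $i$th interval contains a slope of absolute value at least $\eta/t_i$, and these slopes alternate in sign. Therefore $\sum_i\eta/t_i\le2$. Since $\sum_it_i\le1$, the Cauchy–Schwarz inequality gives $\eta r^2\le2$. ∎

The three-objective example nearly attains this limit. There $\|f\|,\|\tilde f\|=O(4^k)$ and $N=O(k^2)$, so both values in (5) are $O(k^24^k)$. They differ by at least $1$ at every $\lambda_X$. For small $\eta$, therefore, $O(\log^2(1/\eta))$ points suffice for $\Omega\big(1/(\sqrt\eta\,\log(1/\eta))\big)$ reversals with margin $\eta$.

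## 7 Conclusions

We have bounded how often a DoM comparison can reverse when the unit of one objective changes. With two objectives there are at most $3N$ reversals, and all of them can be found within the time bound of the algorithm of Li and Yao. With three or more objectives there can be superpolynomially many, even if the unit is known to within a factor of two. Deciding whether one set wins throughout that range is then $\Pi_2^p$-complete.

These are worst-case results, and they do not show that typical outputs of optimizers behave in this way. A logarithmic gap also remains in each exponent. We have not determined whether $R_3(N)=2^{\Theta(\sqrt N)}$, or whether $R_m(N)=2^{\Theta(N)}$ for some fixed $m$.

## References

[1] M. Li and X. Yao. Dominance move: A measure of comparing solution sets in multiobjective optimization. arXiv:1702.00477, 2017.

[2] E. Zitzler, L. Thiele, M. Laumanns, C. M. Fonseca and V. Grunert da Fonseca. Performance assessment of multiobjective optimizers: An analysis and review. *IEEE Trans. Evol. Comput.* 7, 2003.

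[3] C. L. V. Lopes, F. V. C. Martins and E. F. Wanner. An assignment problem formulation for dominance move indicator. arXiv:2002.10842, 2020.

[4] C. L. V. Lopes, F. V. C. Martins, E. F. Wanner and K. Deb. Analyzing dominance move (MIP-DoM) indicator for multi- and many-objective optimization. arXiv:2012.11557, 2020.

[5] C. L. V. Lopes, F. V. C. Martins, E. F. Wanner and K. Deb. A fast dominance move calculation using mixed-integer programming for many-objective optimization. *IEEE Trans. Evol. Comput.*, 2026. doi:10.1109/TEVC.2026.3673109.

[6] M. T. Wittmann and N. Boehmer. Understanding Pareto compliant quality indicators via axiomatic analysis. arXiv:2612.23361, 2026.

[7] P. J. Carstensen. Complexity of some parametric integer and network programming problems. *Math. Programming* 26, 1983.

[8] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. arXiv:1811.05115, 2018.

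[9] D. Eppstein. A stronger lower bound on parametric minimum spanning trees. arXiv:2105.05371, 2021.

[10] U. Kortenkamp, J. Richter-Gebert, A. Sarangarajan and G. M. Ziegler. Extremal properties of 0/1-polytopes. *Discrete Comput. Geom.* 17, 1997.

[11] I. G. Rosenberg. Reduction of bivalent maximization to the quadratic case. *Cahiers Centre Études Rech. Opér.* 17, 1975.

[12] R. A. Hearn and E. D. Demaine. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. *Theoret. Comput. Sci.* 343, 2005.

[13] D. Lichtenstein. Planar formulae and their uses. *SIAM J. Comput.* 11, 1982.

[14] K. Bringmann, S. Cabello and M. T. M. Emmerich. Maximum volume subset selection for anchored boxes. *Proc. SoCG*, 2017.

[15] T. M. Chan and E. Grant. Exact algorithms and APX-hardness results for geometric packing and covering problems. *Comput. Geom.* 47, 2014.

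[16] D. Marx and M. Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. *Proc. ESA*, 2015.

[17] G. L. Miller. Finding small simple cycle separators for 2-connected planar graphs. *J. Comput. System Sci.* 32, 1986.

[18] D. Harvey and J. van der Hoeven. Integer multiplication in time $O(n\log n)$. *Ann. of Math.* 193, 2021.

[19] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoret. Comput. Sci.* 3, 1976.
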